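# SIMULTANEOUS BOUNDS FOR INTEGER PROGRAMS OVER AN ADDITIVE GROUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an integer program with finite domains, an arbitrary separable cost, and one equation over an abelian group. With ties broken lexicographically, the optimal solutions for the $k$ cheapest right-hand sides are shown to use, all together, at most $k-1$ values of the variables beyond those of the cheapest solution. This extends an inequality of Glover for linear costs and unbounded variables. The same bound is proved for the bases of any matroid representable over a field, with linear or, more generally, determinantal costs. For these matroids it strengthens the proximity theorem of Liu, Oki and Xu, which gives the bound for one base at a time. The bound is best possible.

## 1. Introduction.

The subject of this paper is the family of problems

$$\text{(I)}\qquad \text{Minimize}\ \ \sum_{j=1}^n f_j(x_j)\qquad\text{subject to}\quad \sum_{j=1}^n \varphi_j(x_j)=\alpha_0,\quad x_j\in S_j,$$

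as $\alpha_0$ ranges over an abelian group $G$. The $S_j$ are finite nonempty sets of integers, and the maps $f_j:S_j\to\mathbb R$ and $\varphi_j:S_j\to G$ are arbitrary. When $G$ is finite we write $D$ for its order.

Gomory's group problem [7] is the case $f_j(x)=c_jx$ with $c_j\ge0$, $\varphi_j(x)=\alpha_jx$ and $S_j=\{0,\dots,D-1\}$. The form (I) also admits upper bounds, fixed charges and multiple-choice constraints.

Glover [6] solved the group problem by generating optimal solutions $x(1),x(2),\dots$ for successive right-hand sides in order of cost. From this sequence he obtained the inequality

$$\sum_{j=1}^n\ \max_i x_j^i\ \le\ D-1, \tag{1}$$

where $x_j^i$ is the $j$th component of $x(i)$. Gomory had shown that each right-hand side has an optimal solution with $\sum_j x_j\le D-1$. Inequality (1) says that the same allowance suffices for all right-hand sides together.

The proof of (1) uses the fact that every $x(i)$ with $i>1$ is an earlier solution plus a unit vector. This fails for (I), even with two variables. We show that the conclusion nevertheless survives. For the corresponding sequence of solutions of (I), defined in § 3, and for every $k$,

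$$\sum_{j=1}^n\Big(\big|\{x_j^1,\dots,x_j^k\}\big|-1\Big)\ \le\ k-1. \tag{2}$$

We prove (2) in a setting that also allows a matroid constraint:

$$\text{(II)}\qquad \text{Minimize}\ \ c(B)\qquad\text{subject to}\quad \sum_{j\in B}\alpha_j=\alpha_0,\quad B\text{ a base of }M.$$

Here $M$ is a matroid of rank $r$ representable over some field, and $c$ is linear or belongs to the wider class described in § 4. The optimal bases $B(1),\dots,B(k)$ for the $k$ cheapest right-hand sides, with ties broken lexicographically, satisfy

$$|B(1)\cup\dots\cup B(k)|\le r+k-1,\qquad |B(1)\cap\dots\cap B(k)|\ge r-k+1. \tag{3}$$

For example, let the edges of a connected graph carry arbitrary costs and arbitrary labels modulo $D$. Then a minimum spanning tree and $D-1$ further edges contain a cheapest spanning tree of every attainable residue.

## 2. Earlier bounds for (I) and (II).

Three lines of work bear on (2) and (3).

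The first concerns linear costs and unbounded variables. Lexicographically chosen optimal solutions are then closed under decreasing a component. This underlies (1), and also the recent algorithms of Klein [11] and of Deng, Mao and Zhong [3].

The second concerns a single optimal solution of (II). Liu and Xu [13] and Hörsch, Imolay, Mizutani, Oki and Schwarcz [8] conjectured sharp bounds on its distance from an unconstrained optimum; see [5] for partial results. Liu, Oki and Xu [12] recently proved the weighted conjecture for all matroids with linear costs. Their theorem says that if $A$ is a cheapest base and some base has its sum outside a finite set $F\subseteq G$, then a cheapest such base lies within $|F|$ exchanges of $A$.

This is the closest result to ours. It gives $|B(i)\setminus B(1)|\le i-1$ for each $i$, and hence at most $k(k-1)/2$ elements outside $B(1)$ in all. For representable matroids, (3) reduces that total to $k-1$, the bound previously available for $B(k)$ alone.

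The third is the theorem of Kemperman and Scherk [10], [15], which is the main tool of [12]. It states that $|S|+|T|-1\le|S+T|$ for finite subsets of an abelian group, provided some sum has a unique representation. It yields a form of (2) for two variables without costs: a minimal pair of subsets with a given sumset always has a uniquely represented sum. With costs, an element may be needed because one of its sums is the cheapest representation, although it is not the only one. We have not found (2) in the literature even for $n=2$.

Our proof encodes the bases in a determinant over the group ring and records costs by a valuation. Generating determinants are standard for exact-value problems [2], and the use of valuations comes from Dress and Wenzel [4]. The kernel studied in § 5 is related to the linear form of Dyson's transform used in [9] and [1]. The new step, in Lemmas 2 and 3, is to move along this kernel to a point where the leading term of one right-hand side vanishes, and to differentiate there.

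## 3. The solution sequence, and an example.

We describe the sequence for (I) here and for (II) in § 4. All proofs are collected in § 5.

List the vectors $x\in S_1\times\dots\times S_n$ in order of increasing cost. Among vectors of equal cost, put the lexicographically larger first. Drop each vector whose right-hand side $\sum_j\varphi_j(x_j)$ has occurred earlier in the list, and call the remaining vectors $x(1),x(2),\dots$. Each attainable right-hand side then occurs exactly once, with an optimal solution. For the group problem with positive costs this is Glover's sequence.

Take the constraint $x_1+x_2\equiv\alpha_0\pmod 5$. Let $x_1$ have the values $0,1,3$ at costs $0,2,7$, and let $x_2$ have the values $0,1,2$ at costs $0,3,4$. Table 1 shows the list, with an asterisk under each dropped vector.

TABLE 1

| | | | | | | | | | |
|---|---|---|---|---|---|---|---|---|---|
| cost | 0 | 2 | 3 | 4 | 5 | 6 | 7 | 10 | 11 |
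| $x_1$ | 0 | 1 | 0 | 0 | 1 | 1 | 3 | 3 | 3 |
| $x_2$ | 0 | 0 | 1 | 2 | 1 | 2 | 0 | 1 | 2 |
| $\alpha_0$ | 0 | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 0 |
| $k$ | 1 | 2 | * | 3 | * | 4 | * | 5 | * |
| left side of (2) | 0 | 1 | | 2 | | 2 | | 4 | |

The solution $x(5)=(3,1)$ shares neither of its components with any earlier member of the sequence. It introduces two values at once, and (2) holds only because $x(4)$ introduced none. Inequality (2) asserts that every such jump has been paid for earlier.

## 4. Matroid constraints and determinantal costs.

Let $K$ be a field with a real valuation $v$. Thus $v(ab)=v(a)+v(b)$ and $v(a+b)\ge\min\{v(a),v(b)\}$, and $v(a)=\infty$ only for $a=0$. Let $X$ be a matrix over $K$ with $r$ rows and rank $r$, whose columns are indexed by $E=\{1,\dots,m\}$.

A *base* is a set $B$ of $r$ columns with $\det X_B\ne0$. Its *cost* and its *label* are

$$c(B)=v(\det X_B),\qquad \alpha(B)=\sum_{j\in B}\alpha_j,$$

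where $\alpha_1,\dots,\alpha_m\in G$. We call such a cost *determinantal*. These are the representable valuated matroids of [4].

For any real $\rho$, the valuation extends to the field $K(t)$ by the Gauss rule $v(\sum a_it^i)=\min_i\{v(a_i)+i\rho\}$. We may therefore enlarge $K$ to contain elements of any prescribed values. By scaling columns we can then add any linear function to $c$. The following are special cases.

(i) *Linear costs on a representable matroid.* Start with the trivial valuation and multiply column $j$ by an element of value $c_j$. This covers spanning trees, and uniform, laminar and transversal matroids.

(ii) *Problem* (I). Use one row for each variable and one column for each pair $(j,s)$ with $s\in S_j$. That column is the $j$th unit vector times an element of value $f_j(s)$, and its label is $\varphi_j(s)$.

(iii) *Assignment costs.* Take the entries of $X$ to be independent indeterminates of values $c_{ij}$. Then $c(B)$ is the least cost of assigning the rows to distinct members of $B$.

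List the bases by increasing cost, breaking ties in favor of the lexicographically larger incidence vector. Drop each base whose label has occurred earlier, and call the remaining bases $B(1),B(2),\dots$. The numbering of $E$ is at our disposal.

## 5. Theorems and proofs.

Let $O=\{a\in K:v(a)\ge0\}$, $\mathfrak m=\{a\in K:v(a)>0\}$ and $\kappa=O/\mathfrak m$. A bar denotes reduction modulo $\mathfrak m$. After a Gauss extension with $\rho=0$ we may assume that $\kappa$ is infinite.

Let $R$ be a commutative $O$-algebra that is a free $O$-module with basis $\beta_1,\dots,\beta_D$. The case to keep in mind is the group ring $O[G]$. If an element of $R$ is congruent modulo $\mathfrak mR$ to a unit of $O$, then multiplication by it has a matrix congruent to a nonzero scalar matrix. Such an element is therefore a unit of $R$.

For Lemmas 1 to 3, fix $r\ge1$ and an $r\times N$ matrix $P$ over $R$ with

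$$P\equiv(I_r\ \ 0)\pmod{\mathfrak mR}. \tag{4}$$

For $y_1,\dots,y_r\in O^N$ put

$$z(y_1,\dots,y_r)=\det(Py_1,\dots,Py_r)=\sum_{g=1}^D z_g(y_1,\dots,y_r)\,\beta_g .$$

Let $\pi_g(B)\in O$ be the coefficient of $\beta_g$ in $\det P_B$. Write $\det(y_1,\dots,y_r)_B$ for the minor of $(y_1,\dots,y_r)$ on the rows $B$. By the Cauchy–Binet formula,

$$z_g(y_1,\dots,y_r)=\sum_{|B|=r}\pi_g(B)\det(y_1,\dots,y_r)_B .$$

Call $B$ *leading* if, for some $g$, the value $v(\pi_g(B))$ is finite and strictly smaller than $v(\pi_g(B'))$ for every $B'\ne B$. In that case

$$z_g/\pi_g(B)\ \text{ has coefficients in }O\text{ and reduces to }\det(y_1,\dots,y_r)_B. \tag{5}$$

Let $Y=(y_1,\dots,y_{r-1})$, and let $J(Y)$ be the $D\times N$ matrix of the linear map $u\mapsto z(Y,u)$. Its entries are polynomials over $O$ in the entries of $Y$. We assume:

$$\text{some }D\times D\text{ minor of }J(Y)\text{ is a nonzero polynomial.} \tag{6}$$

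For $Y$ with entries in $O$, let $L(Y)=\{u\in O^N:z(Y,u)=0\}$, and let $\bar L(Y)$ be its image in $\kappa^N$. Since $z$ is alternating, every column of $Y$ lies in $L(Y)$.

**LEMMA 1.** *There are a polynomial $\Delta(Y)$ over $O$ with $\bar\Delta\ne0$, and an $N\times(N-D)$ matrix $Q(Y)$ of polynomials over $O$, with the following properties.*

(i) *$J(Y)Q(Y)=0$ identically.*

(ii) *If $\bar\Delta(\bar Y)\ne0$, then $\bar L(Y)$ is the column space of $\bar Q(\bar Y)$ and has dimension $N-D$.*

(iii) *If $J(Y^*)=TJ(Y)$ for a matrix $T$ over $O$ with $\bar T=I_D$, then $\bar\Delta(\bar Y^*)=\bar\Delta(\bar Y)$ and $L(Y^*)=L(Y)$.*

*Proof.* Among the coefficients of all the $D\times D$ minors of $J(Y)$, choose one, $\delta$, of least value. It is nonzero by (6). After division by $\delta$, every such minor is still a polynomial over $O$. Let $\Delta$ be a divided minor in which $\delta$ occurred, and let $H$ be its set of columns. Then $\bar\Delta\neq0$.

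For each $e\notin H$, Cramer's rule gives a vector supported on $H\cup\{e\}$ and annihilated by $J(Y)$. Its nonzero entries are divided minors up to sign, and its $e$th entry is $\Delta$. Take these vectors as the columns of $Q$. This proves (i).

Suppose $\Delta(Y)$ is a unit of $O$. The rows of $Q(Y)$ outside $H$ form $\Delta(Y)$ times an identity matrix, so the columns of $\bar Q(\bar Y)$ are independent. Let $u\in L(Y)$, and let $u'$ be its part outside $H$. Then $u-Q(Y)u'/\Delta(Y)$ is annihilated by $J(Y)$ and supported on $H$, so it is zero. Hence the columns of $Q(Y)$ generate $L(Y)$ over $O$, which proves (ii).

In (iii), $T$ is invertible and $\Delta(Y^*)=\det T\cdot\Delta(Y)$, where $\det T\equiv1\pmod{\mathfrak m}$. ∎

**LEMMA 2.** *Suppose the minor of $\bar Y$ on rows $2,\dots,r$ is nonzero. Let $u\in L(Y)$ satisfy $\bar u_2=\dots=\bar u_r=0$. Obtain $Y^*$ from $Y$ by replacing one column $y_s$ with $y_s-\tau u$, where $\tau\in O$. Then $J(Y^*)=TJ(Y)$ for a matrix $T$ over $O$ with $\bar T=I_D$.*

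*Proof.* Let $e_1$ be the first unit vector, and let $C=(Py_1,\dots,Py_{r-1},Pe_1)$. By (4) and the hypothesis on $\bar Y$, the matrix $C$ is congruent modulo $\mathfrak mR$ to a nonsingular matrix over $\kappa$. Hence $\det C$ is a unit of $R$, and we can write

$$Pu=\zeta_1Py_1+\dots+\zeta_{r-1}Py_{r-1}+\zeta_rPe_1,\qquad \zeta_i\in R.$$

Now $\zeta_r\det C=z(Y,u)=0$, so $\zeta_r=0$. Also, (4) and the hypothesis on $u$ give $Pu\equiv u_1Pe_1\pmod{\mathfrak mR}$. Applying $C^{-1}$ shows that $\zeta_1,\dots,\zeta_{r-1}\in\mathfrak mR$.

Thus $P(y_s-\tau u)$ equals $(1-\tau\zeta_s)Py_s$ plus an $R$-linear combination of the other $Py_i$. The determinant is multilinear and alternating over $R$, so

$$z(Y^*,w)=(1-\tau\zeta_s)\,z(Y,w)\qquad\text{for all }w\in O^N.$$

Take $T$ to be the matrix of multiplication by $1-\tau\zeta_s$. ∎

**LEMMA 3.** *The union of all leading sets has at most $r+D-1$ elements.*

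*Proof.* Since $\kappa$ is infinite, we can choose $Y$ over $O$ such that:

- $\bar\Delta(\bar Y)\ne0$;
- the minor of $\bar Y$ on rows $2,\dots,r$ is nonzero;
- for every leading $B$, the restrictions $\bar y_1|_B,\dots,\bar y_{r-1}|_B$ are independent.

By Lemma 1(ii), the space

$$V=\{\bar u\in\bar L(Y):\bar u_2=\dots=\bar u_r=0\}$$

has dimension at least $N-D-(r-1)$. We show that every vector of $V$ vanishes on every leading set. The union of the leading sets then has at most $N-\dim V\le r+D-1$ elements.

Suppose instead that $u\in L(Y)$ has $\bar u\in V$ and $\bar u|_B\ne0$, where $B$ is leading for the index $g$. From $z_g(Y,u)=0$ and (5) we get $\det(\bar Y,\bar u)_B=0$. Therefore

$$\bar u|_B=\sum_{i<r}\lambda_i\,\bar y_i|_B,$$

with $\lambda_s\ne0$ for some $s$. Choose $\tau\in O$ with $\bar\tau=1/\lambda_s$, and form $Y^*$ as in Lemma 2. On the rows $B$, column $s$ of $\bar Y^*$ is then a linear combination of the other columns.

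By Lemma 2 and Lemma 1(iii), $\bar\Delta(\bar Y^*)\ne0$ and $L(Y^*)=L(Y)$. In particular $y_s\in L(Y^*)$. Lemma 1(ii) now gives a vector $w$ over $\kappa$ with

$$\bar Q(\bar Y^*)\,w=\bar y_s. \tag{7}$$

Let $W$ be an $N\times(r-1)$ matrix of indeterminates. Take row $g$ of the identity $J(W)Q(W)=0$, divide by $\pi_g(B)$, and reduce modulo $\mathfrak m$. By (5), this yields a polynomial identity over $\kappa$:

$$\det\big(W,\ \bar Q(W)w\big)_B=0. \tag{8}$$

Fix any $\eta\in\kappa^N$, and let $W_\varepsilon$ be $\bar Y^*$ with $\varepsilon\eta$ added to column $s$, where $\varepsilon$ is an indeterminate. Substitute $W_\varepsilon$ in (8) and expand in column $s$. The original column contributes nothing, because on $B$ it depends on the other columns of $\bar Y^*$. Hence

$$\varepsilon\,\det\big(\bar y_1,\dots,\bar y_{s-1},\eta,\bar y_{s+1},\dots,\bar y_{r-1},\ \bar Q(W_\varepsilon)w\big)_B=0 .$$

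Cancel $\varepsilon$, then set $\varepsilon=0$ and use (7):

$$\det\big(\bar y_1,\dots,\bar y_{s-1},\eta,\bar y_{s+1},\dots,\bar y_{r-1},\ \bar y_s\big)_B=0 .$$

This holds for every $\eta$. But $\bar y_1|_B,\dots,\bar y_{r-1}|_B$ are independent, so some $\eta|_B$ completes them to a basis of $\kappa^B$. This is a contradiction. ∎

Lemma 3 gives a bound in terms of $D$. The next lemma replaces $D$ by $k$, by spending one artificial column on each of the other $D-k$ coordinates of $R$.

**LEMMA 4.** *Let $X$ be as in § 4, and suppose its bases have distinct costs. Let $B(1),\dots,B(k)$ be bases in increasing order of cost, where $A=B(1)$ is the cheapest of all bases. Let $a_1,\dots,a_m$ be units of $R$, and put*

$$\mu(B)=\prod_{j\in B}a_j\Big/\prod_{j\in A}a_j .$$

*Assume that:*

(i) *$\mu(B(i))=\beta_i$ for $i\le k$;*

(ii) *whenever $c(B)\le c(B(k))$, the element $\mu(B)$ is an $O$-linear combination of those $\beta_i$, $i\le k$, with $c(B(i))\le c(B)$.*

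*Then $|B(1)\cup\dots\cup B(k)|\le r+k-1$.*

*Proof.* We may assume $r\ge1$ and $A=\{1,\dots,r\}$. Replace $X$ by $X_A^{-1}X$, which changes all costs by the same constant. Now $c(A)=0$, and every other base has positive cost. Each entry of $X$ outside the columns $A$ is, up to sign, a maximal minor other than $\det X_A$. It therefore lies in $\mathfrak m$.

Choose a real $\theta>c(B(k))$ that is smaller than the cost of every base more expensive than $B(k)$. Enlarging $K$ and extending scalars in $R$ if necessary, take $t\in K$ with $v(t)=\theta$.

Define $P$ as follows. Its first $m$ columns have the entries $X_{ij}a_j/a_i$. They are followed by $D$ further columns $d_1,\dots,d_D$, where column $d_g$ is $t\beta_g$ times the first column. Then (4) holds. So does (6): if $Y$ consists of the unit vectors $e_2,\dots,e_r$, the minor of $J(Y)$ on the columns $d_1,\dots,d_D$ is $\pm t^D$.

The maximal minors of $P$ that can be nonzero are

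$$\det P_B=\det X_B\cdot\mu(B)$$

for bases $B$, and

$$\det P_{(B\setminus\{1\})\cup\{d_g\}}=\pm\,t\beta_g\det X_B\cdot\mu(B)$$

for bases $B$ containing $1$. All coefficients of the first have value at least $c(B)$. All coefficients of the second have value at least $\theta+c(B)$.

For $i\le k$, consider the coefficients of $\beta_i$. That of $B(i)$ has value $c(B(i))$, by (i). Cheaper bases have coefficient zero, by (ii). All other sets give larger values. Thus $B(i)$ is leading.

For $g>k$, consider the coefficients of $\beta_g$. The set $(A\setminus\{1\})\cup\{d_g\}$ has coefficient $\pm t$, of value $\theta$. The coefficient is zero for $(A\setminus\{1\})\cup\{d_h\}$ with $h\ne g$. By (ii), it is also zero for bases of cost at most $c(B(k))$. All other sets give values above $\theta$. Thus $(A\setminus\{1\})\cup\{d_g\}$ is leading.

These leading sets cover $B(1)\cup\dots\cup B(k)$ and the $D-k$ columns $d_{k+1},\dots,d_D$. By Lemma 3,

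$$|B(1)\cup\dots\cup B(k)|+D-k\le r+D-1. \qquad ∎$$

We can now prove the inequalities of § 1.

**THEOREM 1.** *Let $G$ be any abelian group, and let $c$ be a determinantal cost; in particular, $c$ may be any linear cost on a representable matroid. Then the first $k$ members of the sequence of § 4 satisfy* (3), *for every $k$ up to the length of the sequence.*

*Proof.* Add $-\epsilon\sum_{j\in B}2^{-j}$ to $c(B)$, for a sufficiently small $\epsilon>0$. The cost remains determinantal, the order of the bases is unchanged, and there are no longer any ties.

Replace $G$ by the subgroup generated by the $\alpha_j$. A finitely generated abelian group has a finite quotient in which any given finite set of elements remains distinct. We may therefore assume that $G$ is finite, without changing the sequence.

Let $R=O[G]$, and write $[h]$ for the basis element corresponding to $h\in G$. Put $a_j=[\alpha_j]$, and number the basis so that $\beta_i=[\alpha(B(i))-\alpha(B(1))]$ for $i\le k$. Every base of cost at most $c(B(k))$ has the same label as some $B(i)$, $i\le k$, of no greater cost. Lemma 4 applies and gives the first inequality of (3).

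For the second, normalize $X=(I_r\ \ X')$ and put $X^*=(-X'^{\,T}\ \ I_{m-r})$. Then $\det X^*_{E\setminus B}=\pm\det X_B$. Give the columns of $X^*$ the labels $-\alpha_j$, so that $E\setminus B$ has label $\alpha(B)-\alpha(E)$. Since there are no ties, the sequence for $X^*$ consists of the sets $E\setminus B(i)$. By the first inequality, the first $k$ of these have a union of size at most $m-r+k-1$. Taking complements completes the proof. ∎

**THEOREM 2.** *For arbitrary $G$, $S_j$, $f_j$ and $\varphi_j$ as in* (I), *the first $k$ members of the sequence of § 3 satisfy* (2).

*Proof.* Use the matrix of § 4(ii), ordering the columns $(j,s)$ by increasing $j$ and then by decreasing $s$. The sequences of §§ 3 and 4 then agree. Here $r=n$, and the union of the first $k$ bases has $\sum_j|\{x_j^1,\dots,x_j^k\}|$ elements. Apply Theorem 1. ∎

Lemma 4 does not require $R$ to be a group ring. This gives a version in which linear dependence takes the place of equality of labels.

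**THEOREM 3.** *Let $M$ be representable over a field $K_0$ and carry a linear cost. Let $a_1,\dots,a_m$ be units of a finite-dimensional commutative $K_0$-algebra $R_0$. List the bases as in § 4, and drop $B$ whenever $\prod_{j\in B}a_j$ lies in the $K_0$-span of the products belonging to earlier bases. Then the first $k$ remaining bases satisfy* (3).

*Proof.* Construct $K$ from the trivially valued field $K_0$ as in § 4(i), so that $K_0\subseteq O$. Remove ties as in Theorem 1. Extend $\mu(B(1)),\dots,\mu(B(k))$ to a basis of $R_0$, and apply Lemma 4 to $R=O\otimes_{K_0}R_0$. For the second inequality, use $X^*$ with the units $a_j^{-1}$. ∎

## 6. Properties of optimal solutions.

We first return to the form of Glover's inequality.

**COROLLARY 1.** *In* (I), *let each $S_j$ be an interval of integers, each $f_j$ convex, and $\varphi_j(x)=\alpha_jx$. Then*

$$\sum_{j=1}^n\Big(\max_{i\le k}x_j^i-\min_{i\le k}x_j^i\Big)\le k-1 .$$

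*Proof.* Let $l_j=\min S_j$. Write $x_j=l_j+\sum_{s=1}^{|S_j|-1}\xi_{js}$ with $\xi_{js}\in\{0,1\}$, and give $\xi_{js}$ the cost $f_j(l_j+s)-f_j(l_j+s-1)$. Order these variables by $j$ and then by $s$.

By convexity, the first vector $\xi$ in the list that represents a given $x$ has its ones in front for each $j$. All other representatives of $x$ are dropped. The first representatives occur in the same order as the vectors they represent, so the two sequences correspond.

Among the first $k$ solutions, $\xi_{js}$ takes both values exactly when $\min_i x_j^i<l_j+s\le\max_i x_j^i$. Now apply (2) to the variables $\xi_{js}$. ∎

For positive linear costs and $S_j=\{0,\dots,D-1\}$ we have $x(1)=0$, and (1) follows.

Theorem 2 can also be read as a statement about sumsets. For real functions $f_j$ on finite nonempty sets $S_j\subseteq G$, their $(\min,+)$-convolution is the function on $S_1+\dots+S_n$ given by

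$$g\mapsto\min\Big\{\sum_jf_j(s_j):\ s_j\in S_j,\ \sum_js_j=g\Big\}.$$

**COROLLARY 2.** *In any abelian group, there are subsets $S_j'\subseteq S_j$ such that restricting each $f_j$ to $S_j'$ changes neither the sumset nor the convolution, and*

$$|S_1'|+\dots+|S_n'|-n+1\ \le\ |S_1+\dots+S_n| .$$

*Proof.* Take $k=|S_1+\dots+S_n|$ in Theorem 2, and keep the values that are used. ∎

Thus an inequality of Cauchy–Davenport form holds in every abelian group for the entries that a convolution needs.

The next two statements concern (II).

**COROLLARY 3.** *Let $c$ be determinantal, let $A$ be any cheapest base, and let $q\ge0$ be an integer. There are sets $E_0\subseteq A\subseteq E_1$ with $|A\setminus E_0|\le q$ and $|E_1\setminus A|\le q$ that have the following property. For every $F\subseteq G$ with $|F|\le q$, if some base has its label outside $F$, then a cheapest such base $B$ satisfies $E_0\subseteq B\subseteq E_1$.*

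*Proof.* Number the elements of $A$ first, so that $B(1)=A$. Let $E_0$ and $E_1$ be the intersection and the union of the first $q+1$ members of the sequence, or of all members if there are fewer. The first member with label outside $F$ is among them, and it is a cheapest base with label outside $F$. ∎

For representable matroids, this is the theorem of [12] with $E_0$ and $E_1$ independent of $F$, and with a wider class of costs. In particular, when $G$ has order $D$, all right-hand sides are solved within one minor having at most $2(D-1)$ elements.

**COROLLARY 4.** *Let a representable matroid have a linear cost, and let $W_1<W_2<\cdots$ be the distinct costs of its bases. If $A$ is any base of cost $W_i$ and $i\le k$, then some set of at most $r+k-1$ elements contains $A$ and a base of each cost $W_1,\dots,W_k$.*

*Proof.* Take $G=\mathbb R$ and $\alpha_j=c_j$, and number the elements of $A$ first. Then $A=B(i)$, and Theorem 1 applies. ∎

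Retaining only $A$ and the base of cost $W_k$ gives the exchange bound that Mayr and Plaxton [14] conjectured for spanning trees.

Theorem 3 allows polynomial side conditions.

**COROLLARY 5.** *Let $M$ be representable over $\mathbb R$ and carry a linear cost. Give each element a vector $\psi_j\in\mathbb R^p$, and fix an integer $d\ge0$. There is a set of at most $r+\binom{p+d}{d}-1$ elements with the following property. For every real polynomial $h$ of degree at most $d$, the set contains a cheapest base subject to $h(\sum_{j\in B}\psi_j)\ne0$, if any base meets this condition.*

*Proof.* Let $R_0=\mathbb R[u_1,\dots,u_p]/(u_1,\dots,u_p)^{d+1}$, which has dimension $\binom{p+d}{d}$. Let $a_j=\exp(\psi_j\cdot u)$. Then $h(\sum_{j\in B}\psi_j)$ is a linear functional of $\prod_{j\in B}a_j$. The first base on which this functional is nonzero is not dropped in Theorem 3. At most $\dim R_0$ bases remain, and we take their union. ∎

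## 7. Sharpness and limitations.

Inequality (2), and with it the first inequality of (3), can hold with equality for every $k$. Choose any nonnegative integers $U_j$ with sum $D-1$. Let $G$ be the integers modulo $D$, and take $S_j=\{0,\dots,U_j\}$, $\varphi_j(x)=x$ and $f_j(x)=jx$. Each solution in the sequence raises one variable to a new value. With all $U_j=1$, the second inequality of (3) is also an equality.

The same example shows that the right-hand sides must be the $k$ cheapest, since $x(1)$ and $x(D)$ alone differ in $D-1$ variables. Nor can the bound extend to common bases of two matroids, since the two perfect matchings of a long even cycle are disjoint.

The theorems are structural, and no running time is claimed for finding the sequence. Their proof uses a matrix representation in an essential way. We have not decided whether (3) holds for matroids that are not representable. For those matroids, with linear costs, the bound of $k(k-1)/2$ additional elements that follows from [12] is the best we know.
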